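# The Information Geometry of a Limited Skill Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does an unsupervised reinforcement learning agent lose by learning only a few skills? Eysenbach, Salakhutdinov and Levine showed that mutual information skill learning needs at most one skill per state, and that the resulting skills define an optimal initialization for unknown rewards. We determine how far both results extend to $K$ skills in an environment with $N\ge K$ states. We prove that the best mutual information attainable with $K$ skills, divided by $\log K$, never increases with $K$. Hence $K$ skills always retain a fraction $\log K/\log N$ of the optimum, and this fraction cannot be improved for any $K$ and $N$. The inequality holds for every discrete channel and is a sharp analogue of Jung's theorem for the KL divergence. We also turn the $K$ learned skills into an initialization whose worst-case adaptation cost is within a factor $(1+O(1/\log K))\log N/\log K$ of optimal. A matching example shows that no rule based on these skills alone has a better leading factor.

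## 1 Introduction

Mutual information skill learning (MISL) trains policies that can be told apart by the states they visit [1, 2]. Eysenbach, Salakhutdinov and Levine [3] described its optimum geometrically. The feasible state distributions form a polytope, and the optimal mutual information is the radius of the smallest KL ball containing it. The center of that ball is the best initialization against an adversarial reward. With $N$ states, at most $N$ skills are needed to attain this optimum.

A method with a discrete set of skills rarely has a budget that large. It is therefore natural to ask whether the bound of $N$ skills can be improved if we accept a small loss. Euclidean geometry suggests that it can, since a bounded number of points determines the radius of any set to within one percent, in every dimension.

The answer for the KL divergence is different. Retaining a fraction $\theta$ of the optimal mutual information takes exactly $\lceil N^\theta\rceil$ skills in the worst case. This follows from our main result, a law of diminishing returns: mutual information per bit of skill label can only decrease as the budget grows.

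We then study the initialization. With a limited budget, the average state distribution of optimal skills can have infinite adaptation cost. A simple smoothing step repairs it, at the price of a factor of about $\log N/\log K$. We show that this price is unavoidable.

Our analysis rests on deleting skills one at a time. Deleting a rarely used skill is cheap. The difficult case is when the skills have similar but unequal probabilities, and we handle it with a new weighted entropy inequality.

## 2 Prior Work

Theoretical work on MISL has mostly treated the unrestricted optimum. Yang et al. [4] compare maximizers of mutual information by their separability and propose objectives that discover more vertices. Ji et al. [5] interpret empowerment as a KL radius. They also show that fixing a uniform distribution over finitely many skills can be strictly suboptimal, a loss that our Proposition 4.3 bounds.

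Write $I_K$ for the best value with $K$ skills and $I_*$ for the optimum. Two elementary comparisons are available. The chain rule gives $I_{KL}\le I_K+I_L$, and hence $I_K\ge I_*/\lceil\log N/\log K\rceil$. Keeping the $K$ most likely optimal skills gives $I_K\ge I_*-\log(N/K)$. When $I_*$ is small, neither guarantees more than half of the optimum, even for $K=N-1$. Our main theorem implies both comparisons.

The closest mathematical result is due to Bristiel and Caputo [6], who found the sharp entropy constant for mean-field block dynamics. In our language, $K$ random skills out of $n$ retain on average at least a fraction $\log K/\log n$ of the mutual information, provided all skills are equally likely. The distribution that maximizes mutual information is generally not uniform, so their result does not give ours. Our Lemma 5.2 extends their inequality for $K=n-1$ to unequal weights, and our proof does not use theirs.

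Comparisons between the radius of a set and the radii of its small subsets go back to Jung [7]. Sharp versions are known for Euclidean balls [8, 9] and for homothets of a convex body [10]. We know of no earlier sharp version for the KL divergence. Our pointwise comparisons of divergences use the standard functional domination method, as in Sason and Verdú [11].

## 3 Preliminaries

We consider a finite MDP without rewards, with $N\ge2$ states and discount $\gamma\in(0,1)$. Let $\mathcal C$ be its polytope of discounted state distributions. We identify a skill with a point of $\mathcal C$. Logarithms are natural, $D$ is the KL divergence, and
$$\varphi(x)=x\log x-x+1 .$$

### 3.1 Skill Learning with a Budget

For skills $\rho_1,\dots,\rho_n$ with probabilities $w$, define
$$\rho_w=\sum_iw_i\rho_i,\qquad I(w)=\sum_iw_iD(\rho_i\|\rho_w).$$
Let $I_K$ be the maximum of $I(w)$ over all choices of $K$ skills and their probabilities, and let $I_*=\sup_KI_K$. We use two classical facts [12, Section 4.5].

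**Fact 1.** If $w$ maximizes $I(w)$ for fixed skills, then $D(\rho_i\|\rho_w)=I(w)$ whenever $w_i>0$.

**Fact 2.** $I_*=I_N$. No assumption on the position of the vertices is needed.

### 3.2 Initializations

Define the cost of a state distribution $\rho$ by
$$\operatorname{cost}(\rho)=\max_{p\in\mathcal C}D(p\|\rho).$$
The proof of [3, Theorem 4.1] identifies this quantity with the KL-regularized regret of adapting from $\rho$ to the worst reward. That theorem shows that its minimum is $I_*$.

We allow $\rho\notin\mathcal C$. Replacing such a $\rho$ by the minimizer of $D(\cdot\|\rho)$ over $\mathcal C$ makes it feasible without increasing its cost, by the Pythagorean inequality [13].

## 4 Overview of Main Results

Our first result compares any two budgets.

**Theorem 4.1.** *In every MDP, and for all $2\le K\le n$,*
$$\frac{I_K}{\log K}\ \ge\ \frac{I_n}{\log n}.$$
*In particular, for $2\le K\le N$,*
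$$I_K\ \ge\ \frac{\log K}{\log N}\,I_* .$$
*For every such $K$ and $N$, no larger constant is valid for all MDPs with $N$ states.*

**Corollary 4.1.1.** *For $0<\theta\le1$, the smallest budget that guarantees $I_K\ge\theta I_*$ in every MDP with $N$ states is $K=\lceil N^\theta\rceil$.*

The proof of the inequality applies to any finite family of distributions on $N$ points. Since capacity equals KL radius, it has a geometric form: if every $K$ members of the family lie in a KL ball of radius $r$, then the whole family lies in a KL ball of radius $r\log N/\log K$.

Our second result concerns downstream tasks.

**Theorem 4.2.**

*(a) Let $21\le K\le N$, and take $K$ skills and probabilities attaining $I_K$. Discard a least likely skill, renormalize, and let $q$ be the resulting average state distribution. Let $u$ be the uniform distribution on states, and set*
$$\varepsilon=\frac{I_K}{\log K-3},\qquad \hat\rho=\frac{q+\varepsilon u}{1+\varepsilon}.$$
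*Then*
$$\operatorname{cost}(\hat\rho)\ \le\ \frac{\log N+1}{\log K-3}\,I_K\ \le\ \frac{\log N+1}{\log K-3}\,I_* .$$

*(b) Let $2\le K\le N-2$. Consider any rule that maps $K$ skills and their probabilities to a state distribution. There are an MDP with $N$ states and a solution attaining $I_K$ for which the rule's output has cost at least*
$$\frac{\log(N-K-1)}{\log(K+1)}\,I_* .$$

For $K\le N/2$, the two factors agree up to $1+O(1/\log K)$.

Methods such as DIAYN [2] fix the distribution over skills to be uniform. This restriction affects only lower-order terms of the guarantee.

**Proposition 4.3.** *For $K\ge8$, there are $K$ skills, possibly repeated, whose mutual information under the uniform distribution is at least $\frac{\log K-2}{\log(N+K)}\,I_*$.*

## 5 Deleting Skills as Geometry on a Simplex

Fix $m\ge2$ skills with positive probabilities $w$. Let $w^{-i}$ be $w$ conditioned on not choosing skill $i$, and define
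$$\Delta_i=D(\rho_{w^{-i}}\|\rho_w),\qquad \eta_m=1-\frac{\log(m-1)}{\log m}.$$
If $w$ is optimal for these skills, Fact 1 gives, for every distribution $\nu$ on them,
$$I(\nu)=\sum_i\nu_iD(\rho_i\|\rho_w)-D(\rho_\nu\|\rho_w)=I(w)-D(\rho_\nu\|\rho_w).\tag{1}$$
In that case, deleting skill $i$ loses exactly $\Delta_i$. We would like this loss to be at most $\eta_mI(w)$.

The lemmas in this section do not require $w$ to be optimal. Draw $s\sim\rho_w$, and let $\mu_i=w_i\rho_i(s)/\rho_w(s)$ be the posterior probability of skill $i$. Then $\mu$ is a random point of the simplex with mean $w$, and
$$D(\rho_i\|\rho_w)=\mathbb E\,\varphi\Big(\frac{\mu_i}{w_i}\Big),\qquad \Delta_i=\mathbb E\,\varphi\Big(\frac{1-\mu_i}{1-w_i}\Big).\tag{2}$$

### 5.1 What Does It Cost to Delete a Rare Skill?

**Lemma 5.1.** *For every $i$, we have $\Delta_i\le D(\rho_i\|\rho_w)/\varphi(1/w_i)$. If $m\ge3$ and $w_i\le0.72/m$, then $\Delta_i\le\eta_mD(\rho_i\|\rho_w)$.*

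The proof is in Appendix A.1. Some skill always has $w_i\le1/m$, but $1/\varphi(m)$ is larger than $\eta_m$. This lemma alone therefore cannot give the sharp constant.

### 5.2 What If No Skill Is Rare?

**Definition 5.1.** A positive probability vector on $m$ points is *balanced* in each of the following cases:

- $m=2$;
- $m=3$, and every entry lies in $[0.24,\,5/12]$;
- $m\ge4$, every entry is at most $0.39$, and any two entries sum to at most $0.64$.

The next inequality is the core of the paper. It is proved in Appendix A.2.

**Lemma 5.2.** *Let $w$ be balanced, with $m\ge3$. There are $b_1,\dots,b_m>0$, with $b_i\ge b_k$ whenever $w_i\le w_k$, such that*
$$F(\mu)=\sum_i\big[\mu_i\log\mu_i-b_i(1-\mu_i)\log(1-\mu_i)\big]$$
*is nonnegative on the simplex and satisfies $F(w)=0$.*

**Lemma 5.3.** *If $w$ is balanced, then $\min_i\Delta_i\le\eta_mI(w)$.*

*Proof.* If $m=2$, then $\eta_2=1$ and $I(w)=w_1\Delta_2+w_2\Delta_1$, so the claim holds.

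Let $m\ge3$. Apply Lemma 5.2 to the random posterior. Since $\mathbb E\mu=w$, equation (2) gives
$$0\le\mathbb EF(\mu)-F(w)=I(w)-\sum_ib_i(1-w_i)\Delta_i .$$
It remains to show that $\sum_ib_i(1-w_i)\ge1/\eta_m$. Applying Lemma 5.2 to the uniform vector gives
$$\frac{m-1}{m}\sum_ib_i\ \ge\ \frac{\log m}{\log(m/(m-1))}=\frac1{\eta_m}.$$
The sequences $b_i$ and $1-w_i$ are ordered alike. Chebyshev's sum inequality therefore gives $\sum_ib_i(1-w_i)\ge\frac{m-1}{m}\sum_ib_i$. ∎

## 6 The Geometry of a Skill Budget

### 6.1 How Much Information Do $K$ Skills Retain?

*Proof of the inequalities in Theorem 4.1.* By induction and Fact 2, it suffices to show that
$$I_{n-1}\ge(1-\eta_n)I_n\qquad(n\ge3).\tag{3}$$
Take $n$ skills and probabilities $w$ attaining $I_n$. If some $w_i=0$, then $I_{n-1}=I_n$. Otherwise (1) applies, and there are three cases.

*Case 1: some $w_i\le0.72/n$.* Lemma 5.1 and Fact 1 give $\Delta_i\le\eta_nI_n$, which proves (3).

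*Case 2: $w$ is balanced.* Lemma 5.3 proves (3).

*Case 3: every entry exceeds $0.72/n$, and $w$ is not balanced.* For $n\ge4$, any two entries sum to less than $1-0.72(n-2)/n\le0.64$. So some skill $j$ is heavy: $w_j>5/12$ if $n=3$, and $w_j>0.39$ if $n\ge4$.

The distribution $v=w^{-j}$ on the other $n-1$ skills is balanced:

- For $n=3$, this is automatic.
- For $n=4$, its three entries exceed $0.18/0.61>0.295$, so each is below $0.41$.
- For $n\ge5$, its entries exceed $1.18/n$, so each is below $1-1.18(n-2)/n<0.3$.

Lemma 5.3 gives $i\ne j$ with $D(\rho_{v^{-i}}\|\rho_v)\le\eta_{n-1}I(v)\le\eta_{n-1}I_{n-1}$. Let $\nu$ give probability $w_j$ to skill $j$ and distribute the rest according to $v^{-i}$. It uses $n-1$ skills. By (1) and joint convexity of $D$,
$$I_n-I_{n-1}\le D(\rho_\nu\|\rho_w)\le(1-w_j)\,\eta_{n-1}I_{n-1}.$$
This implies (3) provided that
$$(1-w_j)\log\frac{n-1}{n-2}\le\log\frac n{n-1}.$$
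For $n=3$, we have $\frac7{12}\log2<0.405<\log\frac32$. For $n\ge4$, we have $1-w_j<\frac{n-2}{n-1}$, and the inequality follows because $x\log(1+1/x)$ is increasing. ∎

### 6.2 Can the Bound Be Improved?

*Proof of sharpness in Theorem 4.1.* Give the agent one action for each state $s$, which moves it to $s$ from anywhere. As $\gamma\to1$, the $N$ constant policies have state distributions tending to distinct point masses, so $I_*\to\log N$. On the other hand, $I_K\le\log K$ always. ∎

The theorem is also tight when the mutual information is small. In fact, apart from boundary cases, it describes every possible relation between two budgets.

**Proposition 6.1.** *Let $2\le K<n$, $0<a<\log K$, and $a\le b\le a\log n/\log K$. Some MDP has $I_K=a$ and $I_n=b$.*

*Proof.* Use a start state with $n$ actions, absorbing states $g_1,\dots,g_n,h_1,\dots,h_K$, and $\gamma=a/\log K$. Action $x$ leads to $g_x$ with probability $\lambda$ and to $h_{\min(x,K)}$ otherwise.

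Every skill puts mass $1-\gamma$ on the start state, so $I_K\le\gamma\log K$. The first $K$ actions attain this value. The value $I_n$ is continuous in $\lambda$. It equals $\gamma\log K$ at $\lambda=0$ and $\gamma\log n$ at $\lambda=1$, so it takes the value $b$. ∎

### 6.3 An Initialization from $K$ Skills

The idea behind Theorem 4.2(a) is an exchange. Suppose some feasible policy put substantial mass on states that the learned skills rarely visit. Replacing the least likely skill by that policy would then increase mutual information. At an optimum the uncovered mass must therefore be small, and a small uniform component can cover it. Appendix A.3 gives the details.

The lower bound hides one goal among many states.

*Proof of Theorem 4.2(b).* Use a start state $0$ and absorbing states $1,\dots,N-1$. There are $K+1$ actions, which lead to states $1,\dots,K$ and to one further state $g>K$. Then $I_*=\gamma\log(K+1)$. The first $K$ actions with equal probabilities attain $I_K=\gamma\log K$.

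These skills do not depend on $g$, so neither does the rule's output $\rho$. Choose $g$ with $\rho(g)\le(1-\rho(0))/(N-K-1)$. The policy that goes to $g$ shows that
$$\operatorname{cost}(\rho)\ge(1-\gamma)\log\frac{1-\gamma}{\rho(0)}+\gamma\log\frac{\gamma(N-K-1)}{1-\rho(0)}\ge\gamma\log(N-K-1).\qquad∎$$

In this example the unsmoothed average of the skills misses $g$, so its cost is infinite.

### 6.4 Implications for Skill Learning Algorithms

The optimum for a small budget brackets the optimal adaptation cost:
$$I_K\le I_*\le I_K\,\frac{\log N}{\log K}.$$
It also limits the value of adding skills. For example, going from $100$ to $200$ skills raises the best mutual information by at most $15.1\%$, whatever the environment.

### 6.5 Limitations of Analysis

Our results concern the optimal value for each budget and do not provide an efficient way to find optimal skills. Theorem 4.2 uses the idealized adaptation model of [3]. Its two bounds match only asymptotically, and its lower bound does not apply to rules that also inspect the dynamics.

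## 7 Conclusion

We have determined the worst-case cost of a limited skill budget. With $K$ skills and $N$ states, the guaranteed fraction of the optimal mutual information is exactly $\log K/\log N$. To leading order, the same ratio governs the quality of the initialization that these skills provide.

## A Proofs and Additional Analysis

We use the following form of the monotone l'Hôpital rule [14].

**Fact 3.** Let $f,g$ be continuous on an interval and twice continuously differentiable in its interior. Suppose that $f,f',g,g'$ vanish at an interior point $x_0$, that $g''>0$, and that $f''/g''$ is nondecreasing. Then $f/g$, extended continuously at $x_0$, is nondecreasing.

This follows by applying the usual rule twice on each side of $x_0$.

### A.1 Proof of Lemma 5.1

Take $f(x)=\varphi\big(\frac{1-x}{1-w_i}\big)$ and $g(x)=\varphi(x/w_i)$ on $[0,1]$, with $x_0=w_i$. The ratio
$$\frac{f''(x)}{g''(x)}=\frac{w_ix}{(1-w_i)(1-x)}$$
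is increasing. Fact 3 gives $f/g\le f(1)/g(1)=1/\varphi(1/w_i)$. The first claim now follows from (2).

For the second claim, let $c=1/0.72$. Since $\log\frac m{m-1}\ge\frac1{m-1/2}$, we have $1/\eta_m\le(m-\frac12)\log m$. Since $\varphi$ is increasing on $[1,\infty)$, it suffices to show that
$$k(x)=\varphi(cx)-(x-\tfrac12)\log x$$
is positive for $x\ge3$. This holds because $k(3)>0.03$, $k'(3)>0.04$, and $k''(x)=\frac{c-1}x-\frac1{2x^2}>0$ on that range. ∎

### A.2 Proof of Lemma 5.2

Define
$$\alpha(x)=-\log(1-x)-x,\qquad \ell(x)=\frac{\log(1/x)}{1-x}.$$
On $(0,1)$, the function $\alpha$ is positive, increasing and convex, and $\ell$ is decreasing. We use the elementary bounds
$$\alpha(x)\le\frac{x^2}{2(1-x)},\qquad \ell(x)\le\frac1{\sqrt x},\qquad x\Big(\log\frac1x-a\Big)\le e^{-1-a}.\tag{4}$$
Every $w_i$ is at most $5/12$, so $1+\log(1-w_i)>0.46$.

**Step 1: Choosing the coefficients.** Define $b_i$ and $\sigma$ by
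$$b_i=\frac{\log(1/w_i)-\sigma}{1+\log(1-w_i)},\qquad \sigma=\sum_ib_i\,\alpha(w_i).\tag{5}$$
After substitution, the right side of the second equation is a decreasing affine function of $\sigma$. So (5) has a unique solution.

Write $F(\mu)=\sum_if_i(\mu_i)$, where $f_i(x)=x\log x-b_i(1-x)\log(1-x)$. Then
$$f_i'(x)=1+\log x+b_i\big(1+\log(1-x)\big),\qquad f_i''(x)=\frac1x-\frac{b_i}{1-x}.$$
For each $j$, define
$$T_j(\mu)=\log\mu_j+b_j(1-\mu_j)+\sum_{i\ne j}b_i\,\alpha(\mu_i).$$
The identity $f_i(x)-xf_i'(x)=b_i\alpha(x)-x$ shows that, in the interior of the simplex,
$$T_j(\mu)=F(\mu)+f_j'(\mu_j)-\sum_i\mu_if_i'(\mu_i).$$
Geometrically, $T_j(\mu)$ is the height at the $j$th vertex of the tangent plane to $F$ at $\mu$. In particular,
$$F(\mu)=T_j(\mu)\quad\text{whenever all the numbers }f_i'(\mu_i)\text{ are equal.}\tag{6}$$
By (5), we have $f_i'(w_i)=1-\sigma$ for all $i$, and $T_j(w)=f_j'(w_j)-1+\sigma=0$. Hence $F(w)=0$.

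**Step 2: Bounding the coefficients.** First, $\sigma<1/2$. Otherwise (4) and (5) would give
$$b_i\alpha(w_i)\le\frac{e^{-3/2}\,w_i}{2(1-w_i)(1+\log(1-w_i))}<0.42\,w_i ,$$
and summing would give $\sigma<0.42$.

The function $\log(1/x)-\frac12-\frac45(1+\log(1-x))$ decreases on $(0,5/12]$ and exceeds $0.006$ at $5/12$. Therefore $b_i>4/5$.

Put $A_j=\sum_{i\ne j}b_i\alpha(w_i)>0$. The equation $T_j(w)=0$ reads $b_j(1-w_j)=\log(1/w_j)-A_j$. With (4), it gives
$$b_j<\ell(w_j)\le w_j^{-1/2},\qquad b_jw_j(1-w_j)\le e^{-1-A_j}.\tag{7}$$
If $m\ge4$, then $e^{-1}<0.61^2\le(1-w_j)^2$. If $m=3$, convexity gives $A_j\ge\frac85\alpha(7/24)>0.085$, and $e^{-1.085}<0.34<(1-w_j)^2$. In both cases $b_jw_j<1-w_j$, so
$$f_j''>0\quad\text{on }(0,w_j].\tag{8}$$

This also gives the required ordering. If $w_i\le w_k$ and $b_i<b_k$, then
$$1-\sigma=f_i'(w_i)<f_k'(w_i)\le f_k'(w_k)=1-\sigma,$$
which is impossible.

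**Step 3: If $\mu_i\le w_i$ for all $i\ne j$, then $T_j(\mu)\ge0$.** View $T_j$ as a smooth function on the box $\prod_{i\ne j}[0,w_i]$, with
$$t=\mu_j=1-\sum_{i\ne j}\mu_i\ge w_j .$$
Suppose that its minimum is negative and is attained at $\mu$. Then $t<1$ and $b_j<\ell(t)\le t^{-1/2}$. The partial derivatives are
$$\partial_iT_j=\frac{b_i\mu_i}{1-\mu_i}-\xi,\qquad\text{where }\ \xi=\frac1t-b_j>\frac1t-\frac1{\sqrt t}>0 .$$
Thus no $\mu_i$ is zero. Since $\mu\ne w$, the set $J=\{i\ne j:\mu_i<w_i\}$ is nonempty. Put $W=\sum_{i\in J}w_i$, so that $t=w_j+W-\sum_{i\in J}\mu_i$.

The coordinates in $J$ are interior to the box. Their partial derivatives vanish, and the Hessian in these coordinates,
$$\operatorname{diag}\Big(\frac{b_i}{(1-\mu_i)^2}\Big)-\frac1{t^2}\mathbf 1\mathbf 1^{\top},$$
is positive semidefinite. Testing it on the vector with entries $(1-\mu_i)^2/b_i$ gives $\sum_{i\in J}(1-\mu_i)^2/b_i\le t^2$. For $i\in J$ we also have $t\le w_j+W-\mu_i\le(w_j+W)(1-\mu_i)$. Hence
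$$\sum_{i\in J}\frac1{b_i}\le(w_j+W)^2.\tag{9}$$

Let $P=0.76$ if $m=3$, let $P=0.64$ if $m\ge4$, and put $c=P-w_j$. Balance gives $w_i\le c$ for all $i\ne j$. It also gives $c>P^4$, because $c>0.343>0.76^4$ when $m=3$, and $c\ge0.25>0.64^4$ when $m\ge4$. We obtain a contradiction in each of four cases.

- *$W\le0.1$.* Then $t<0.52$, so $\xi>0.5$. But for $i\in J$, the vanishing derivative and (7) give $\xi\le\sqrt{w_i}/(1-w_i)<0.36$.

- *$0.1<W\le c$.* The concave function $x^{1/4}-w_j-x$ is positive at $x=0.1$ and at $x=c$, so it is positive at $W$. By (7), $\sum_J1/b_i\ge\sum_J\sqrt{w_i}\ge\sqrt W>(w_j+W)^2$. This contradicts (9).

- *$W>c$ and $m=3$.* Then $J$ contains both indices other than $j$. Each has $b_i<\ell(0.24)<2$, so the left side of (9) exceeds $1$. The right side is at most $1$.

- *$W>c$ and $m\ge4$.* Then $\sum_J1/b_i\ge\sum_J\sqrt{w_i}\ge W/\sqrt c$. The concave function $x/\sqrt c-(w_j+x)^2$ is positive at $x=c$. It is also positive at $x=1-w_j=c+0.36$, because $(c+0.36)/\sqrt c\ge1.2$. So it is positive at $W$, contradicting (9).

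**Step 4: $F\ge0$.** Suppose that $F$ has a negative minimum on the simplex, attained at $\mu$. Since $F$ vanishes at the vertices, some coordinate of $\mu$ lies in $(0,1)$. If another coordinate $\mu_i$ were zero, moving a little mass to it would decrease $F$, because $f_i'(0^+)=-\infty$. So $\mu$ is interior, and all the numbers $f_i'(\mu_i)$ have a common value $\kappa$.

If $\kappa\ge1-\sigma$, then (8) forces $\mu_i\ge w_i$ for every $i$. This gives $\mu=w$, contradicting $F(w)=0$. Hence $\kappa<1-\sigma$.

Now suppose that $\mu_i>w_i$. Then $f_i'(\mu_i)<f_i'(w_i)$, and since $f_i''$ is decreasing, $f_i''(\mu_i)<0$. There cannot be two such coordinates, because $F$ would be strictly concave at $\mu$ in the direction that moves mass between them.

So there is a $j$ with $\mu_i\le w_i$ for all $i\ne j$. By (6) and Step 3, $F(\mu)=T_j(\mu)\ge0$, a contradiction. ∎

### A.3 Proofs of Theorem 4.2(a) and Proposition 4.3

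Let $\psi(a,b)=a\log(a/b)-a+b\ge0$, so that $D(p\|q)=\sum_s\psi(p(s),q(s))$.

**Lemma A.1.** *If $M\ge K\ge8$ and $0\le a\le Mb$, then*
$$\psi\Big(a,\ \frac aK+\Big(1-\frac1K\Big)b\Big)\ \ge\ \frac{\log K-2}{\log M}\,\psi(a,b).$$

*Proof.* By continuity, assume $a>0$, and put $x=b/a\ge1/M$. Let $g(x)=x-1-\log x$ and $f(x)=g\big(\frac{1+(K-1)x}K\big)$. The two values of $\psi$ are $af(x)$ and $ag(x)$.

The ratio $f''/g''=\big(\frac{(K-1)x}{1+(K-1)x}\big)^2$ is increasing. Fact 3 with $x_0=1$ gives $f(x)/g(x)\ge f(1/M)/g(1/M)$. Finally, $g(1/M)\le\log M$ and $f(1/M)\ge\log(K/2)-1\ge\log K-2$. ∎

*Proof of Theorem 4.2(a).* If $I_K=0$, then $\mathcal C$ is a single point and the claim is immediate. Assume $I_K>0$, and write $L=\log K>3$.

Let $\nu$ be the distribution that remains after discarding the least likely skill, so that $q=\rho_\nu$. That skill has probability at most $1/K$. By (1), Fact 1 and Lemma 5.1,
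$$I(\nu)\ge I_K-I_K/\varphi(K).$$
This also holds trivially if the discarded probability is zero.

Fix $p\in\mathcal C$. Give $p$ probability $1/K$, and distribute the rest according to $\nu$. These $K$ skills have average $r=p/K+(1-1/K)q$. Since $\sum_i\nu_iD(\rho_i\|r)\ge I(\nu)$, optimality gives
$$I_K\ge\frac1KD(p\|r)+\Big(1-\frac1K\Big)I(\nu).$$
Therefore
$$D(p\|r)\le I_K\Big(1+\frac{K-1}{\varphi(K)}\Big)\le I_K\,\frac L{L-1}\le(L-2)\,\varepsilon.\tag{10}$$

Define
$$B=\{s:p(s)>Kq(s)\},\qquad \delta=p(B),\qquad G=\sum_{s\notin B}\psi(p(s),q(s)).$$
On $B$ we have $r(s)\le2p(s)/K$, so $\psi(p(s),r(s))\ge(L-2)p(s)$. Outside $B$, Lemma A.1 applies with $M=K$. Combining these bounds with (10) gives
$$\delta+G/L\le\varepsilon.\tag{11}$$

By the definition of $\hat\rho$,
$$D(p\|\hat\rho)\le\log(1+\varepsilon)+\sum_{s\notin B}p(s)\log\frac{p(s)}{q(s)}+\sum_{s\in B}p(s)\log\frac{Np(s)}\varepsilon .$$
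The first sum equals $G+q(B)-p(B)\le G$. The second is at most $\delta\log N$, because $p(s)\le\delta\le\varepsilon$ on $B$. Since $L\le\log N$, inequality (11) yields
$$D(p\|\hat\rho)\le\varepsilon+G+\delta\log N\le\varepsilon(1+\log N).\qquad∎$$

*Proof of Proposition 4.3.* By Fact 2, some $n\le N$ skills with positive probabilities $w$ attain $I_*$. Draw $K$ skills independently from $w$ and weight them equally. By symmetry and convexity of $D$ in its second argument, their expected mutual information is at least
$$\sum_iw_i\,D\Big(\rho_i\,\Big\|\,\frac1K\rho_i+\Big(1-\frac1K\Big)\rho_w\Big).$$
Since $\rho_i\le\rho_w/w_i$, Lemma A.1 applies with $M=K+1/w_i$. By Fact 1, the expectation is at least
$$(\log K-2)\,I_*\sum_i\frac{w_i}{\log(K+1/w_i)}\ \ge\ \frac{\log K-2}{\log(K+n)}\,I_* .$$
The last step is Jensen's inequality for the convex function $1/\log x$ on $(1,\infty)$. Since $n\le N$ and some draw attains at least the expectation, the claim follows. ∎
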